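# The Price of Bounding the Worst-class Error: Three Regimes for Boosting Stable Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that, for every weighting of $K$ classes, a learner has error at most $\varepsilon$ on classes of total weight at least $p$. Can reweighting the classes bound the error on all of them? We study this question for learners whose class-wise errors are $L$-Lipschitz in the weights. For every $p>0$, some weighting has worst-class error at most $\varepsilon$. We then bound the number of black-box calls needed to guarantee worst-class error $C\varepsilon$, for constants $p<1$ and $1<C<1/(2\varepsilon)$ and large $K$. If $C<1/p$ and $L\ge K^5$, this number is $L^{\Theta(K)}$. If $p\le1/2$ and $C$ is a sufficiently large constant, it lies between $\exp(K^{\beta_1})$ and $L^{O(K^{\beta_2})}$ with $\beta_1,\beta_2\in(0,1)$; this lower bound requires $L\ge K^{c_0\ln K}$ for an absolute constant $c_0$. If $p=1/2+\gamma>1/2$, a majority vote attains every $C>1+1/\gamma$ with $O(\ln K)$ calls, while a lower bound of the same form persists for $C<1/(30\gamma)$. The lower bounds use no complexity assumption and allow arbitrary randomized aggregation.

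## I. Introduction

A classifier with a small average error can fail badly on one class. Saito, Matsuo, Uchida, and Suehiro [1] proposed to prevent this by boosting with weights on *classes*. Their weak learner must meet an error target $\varepsilon$ (written $1-\theta$ there) on classes of total weight $1/2+\gamma$. The goal is an ensemble that meets the same target on every class. The booster controls only the $K$ class weights, so it cannot direct the learner to individual hard instances.

A majority vote does not reach this goal in general. Consider a two-class problem with three disjoint regions, each holding 10% of each class. Take three hypotheses, each wrong on a different pair of these regions and right elsewhere. All three meet a 25% target on both classes, but their vote has error 30%. The proof of Theorem 1 in [1] assumes that a vote can miss the target on a class only if at least half of its members do, and this example shows that the step fails. The question behind that theorem therefore remains: **can class-wise weak learning bound the worst-class error, and at what cost?**

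We study it for *stable* learners, whose class-wise errors are Lipschitz in the class weights. Every procedure that resamples a fixed number of training examples according to the weights is stable in expectation, including the training of a deep neural network. For stable learners, a fixed-point argument shows that the goal of [1] is attainable exactly, and the weight $1/2+\gamma$ can be replaced by any $p>0$. The difficulty lies in the number of calls to the learner.

Our contributions, stated precisely in Theorem 1, are the following.

- **Nearly lossless boosting is possible but exponentially expensive.** Guaranteeing any error factor $C<1/p$ takes $L^{\Theta(K)}$ calls when $L\ge K^5$. Exhaustive search over the weights is optimal up to a constant in the exponent.
- **A constant factor needs only subexponentially many calls, for every $p>0$.** For every $\beta>0$, a new boosting algorithm has worst-class error $O_{p,\beta}(\varepsilon)$ after $L^{O(K^\beta)}$ calls, for $L\ge K$.
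- **This intermediate complexity is necessary.** When $L\ge K^{c_0\ln K}$ and $p\le1/2$, every constant factor with $C\varepsilon<1/2$ requires $\exp(K^{\Omega(1)})$ calls. For $p=1/2+\gamma$, so does every such factor below $1/(30\gamma)$. Thus no booster with polynomially many calls improves on the order $1/\gamma$ of the majority vote.

## II. Related work

### A. Class-wise and group-wise error

Multiplicative weights over groups are standard in collaborative learning [2] and minimax fairness [3]. These methods use a learner with a small *weighted average* error, and the minimax theorem then gives a good mixture. The assumption of [1] permits arbitrary errors on classes of weight $1-p$, so the same argument bounds the error only by $p\varepsilon+1-p$.

### B. Boosting

Classical boosting reweights instances [4]. Bressan et al. [5], [6] characterize boostability when different types of mistakes are counted separately, again with instance weights. In their binary setting, a guarantee is either trivial or boostable in few rounds. With class weights we find guarantees that are boostable, but only with superpolynomially many calls. We know of no earlier lower bound on calls, or subexponential algorithm, for this problem.

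### C. Fixed points and small-set expansion

Our existence proof is the usual fixed-point argument for variational inequalities. Query lower bounds for Brouwer fixed points go back to Hirsch, Papadimitriou, and Vavasis [7]. Rubinstein [8] extended them to points that are approximately fixed on almost all coordinates. Lemma 4 is a version of their hidden-path construction with the parameters we need. Lemma 5 is new: it gives hardness even when the searcher needs to succeed on only a small fraction of the coordinates. Its successive pushes onto lower-dimensional faces are inspired by the Federer–Fleming deformation [9].

Our algorithm follows the idea of enumerating a large-eigenvalue subspace, due to Kolla [10] and to Arora, Barak, and Steurer [11]. We bound the dimension of that subspace by hypercontractivity, as in Barak et al. [12]. The noisy hypercube in our last lower bound is a standard example from that literature.

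## III. Preliminaries

A task consists of class-conditional distributions $D_1,\dots,D_K$ on an instance space. For a possibly randomized classifier $h$, define
$$R_k(h)=\Pr_{x\sim D_k}[h(x)\ne k],\qquad U(h)=\max_{k\in[K]}R_k(h).$$
We write $\Delta_K$ for the probability simplex, $w(A)=\sum_{k\in A}w_k$, and $\operatorname{cl}(x)=\min(1,\max(0,x))$. The indicator function is $I$, and $\Pi_V$ is the orthogonal projection onto $V$.

Besides Brouwer's theorem and the minimax theorem, we use three standard facts.

- **Hedge** [4], [13]. With $N$ experts and payoffs in $[0,B]$, the regret after $T$ rounds is at most $B\sqrt{T\ln N/2}$.
- **Ky Fan's inequality** [14]. Let $\mathcal B$ be compact and convex. Let $\phi:\mathcal B^2\to\mathbb R$ be continuous, and convex in its second argument. If $\phi(u,u)\ge a$ for all $u$, then some $u^*$ satisfies $\phi(u^*,u)\ge a$ for all $u$.
- **Gaussian concentration** [15]. An $a$-Lipschitz function of a standard Gaussian vector falls $t$ below its mean with probability at most $e^{-t^2/(2a^2)}$.

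## IV. Formulation and main result

A learner maps $w\in\Delta_K$ to a classifier $h_w$. We abbreviate $R_k(w)=R_k(h_w)$.

**Definition 1 (weak learnability and stability).** A learner is *$(p,\varepsilon)$-weak* if
$$w(\{k:R_k(w)\le\varepsilon\})\ge p\quad\text{for all }w\in\Delta_K.$$
It is *$L$-stable* if $|R_k(w)-R_k(w')|\le L\|w-w'\|_1$ for all $k,w,w'$.

The case $p=1/2+\gamma$ is the weighted condition used in the analysis of [1]. Without stability, $p\le1/2$ can be useless: for $K=2$, always predicting the heavier class is $(1/2,0)$-weak.

For an example of stability, let $h_w$ be the randomized classifier that trains any fixed algorithm on $m$ independent examples drawn with class prior $w$. Changing $w$ to $w'$ moves the sample by at most $m\|w-w'\|_1/2$ in total variation. This learner is therefore $(m/2)$-stable.

**Definition 2 (call complexity).** A *booster* adaptively chooses weights $w$, and each call returns $h_w$ and its class-wise errors. It may also draw labeled examples from the $D_k$, in any number bounded by a function of $K,L,p,\varepsilon,C$. It outputs an arbitrary, possibly randomized, classifier $\bar h$.

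Let $Q(K,L,C)$ be the least number of calls with which some booster achieves $U(\bar h)\le C\varepsilon$ with probability at least $2/3$, for every task and every $L$-stable $(p,\varepsilon)$-weak learner. Computation between calls is not counted.

**Theorem 1.** *Fix $p\in(0,1)$, $C>1$, and $\varepsilon>0$ with $C\varepsilon<1/2$. Put $\gamma=p-1/2$, and let $K$ be sufficiently large.*

*(a) If $C<1/p$ and $L\ge K^5$, then $Q(K,L,C)=L^{\Theta(K)}$.*

*(b) There are an absolute constant $c_0$ and a constant $C_0$, depending only on $\min(p,1/2)$, with the following property. If $C\ge C_0$, $C\gamma<1/30$, and $L\ge K^{c_0\ln K}$, then*
$$\exp(K^{\beta_1})\le Q(K,L,C)\le L^{O(K^{\beta_2})},$$
*where $\beta_1,\beta_2\in(0,1)$ depend only on $p$ and $C$. For fixed $p<1/2$ and growing $C$, one can take $\beta_1=\Omega(1/\ln^2C)$ and $\beta_2=O(\ln\ln C/\ln C)$.*

*(c) If $\gamma>0$ and $C>1+1/\gamma$, then $Q(K,L,C)\le\lceil2\gamma^{-2}\ln K\rceil$.*

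The condition $C\gamma<1/30$ is automatic when $p\le1/2$.

## V. Boosting a stable learner

### A. Feedback

Our algorithms use only one bit of feedback per class. For a tolerance $\alpha>0$, they need a set $G(w)$ with
$$\{k:R_k(w)\le\varepsilon+\alpha/2\}\subseteq G(w)\subseteq\{k:R_k(w)\le\varepsilon+\alpha\}.$$
By Hoeffding's inequality, $O(\alpha^{-2}\ln(KQ/\delta))$ fresh examples per class and call give such sets for all $Q$ calls, with probability $1-\delta$. The guarantees below then hold for the generalization error, with no complexity assumption on the hypotheses.

### B. Boosting algorithm

**Outline.** Each hypothesis $h_t$ receives a vector $a_t\in\mathbb R_{\ge0}^K$, supported on classes where it is accurate. The ensemble is
$$\bar h(x)=\arg\min_k\sum_{t=1}^Ta_{t,k}\,I(h_t(x)\ne k).\tag{1}$$
We will make the common weight $\sum_t\min(a_{t,j},a_{t,k})$ large for every pair of classes, while keeping every total $\sum_ta_{t,k}$ small.

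Given $\beta\in(0,1)$, set
$$\lambda=\frac{p^2}4,\quad A=\frac2\beta\ln\frac2\beta\ln\frac1\lambda,\quad \zeta=\frac A{\ln(4K)},\quad q=\frac2{1+\zeta},\quad \mu=\frac{p^4e^{-2A}}{256}.$$
We assume $4K>e^A$, so that $1<q<2$.

**Algorithm 1.** For $t=1,\dots,T=\lceil4K^2\mu^{-2}\ln K\rceil$:

1. Obtain distributions $\omega$ on $[K]^2$ and $\pi$ on $[K]$ from two copies of Hedge. Let $\nu$ be the average of four distributions: $\pi$, the two marginals of $\omega$, and the uniform distribution.
2. Find $f,g\ge0$ of unit $L^q(\nu)$ norm that maximize $B(f,g)=\sum_{j,k}\omega_{jk}f_jg_k$.
3. Let $(j,k)$ have law proportional to $\omega_{jk}f_jg_k$, with marginals $\nu_1,\nu_2$. Define $M:L^2(\nu_2)\to L^2(\nu_1)$ by $(M\psi)_j=\mathbb E[\psi_k\mid j]$. Let $V$ be the span of the eigenfunctions of $MM^*$ with eigenvalue at least $\lambda^2$.
4. Using Lemma 2, find $w$ and vectors $x,y\in[0,1]^K$ supported on $G(w)$ such that
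$$\|\Pi_Vx-p\|_{L^2(\nu_1)}\le p^2/8,\qquad|\mathbb E_{\nu_2}y-p|\le p^2/8.\tag{2}$$
5. Set $h_t=h_w$ and $a_{t,k}=\max(f_kx_k,g_ky_k)^2/(8e^A)$.
6. Give the first Hedge the losses $\min(a_{t,j},a_{t,k})$, and the second the gains $a_{t,k}$.

Output the classifier (1).

**Difference from earlier boosting algorithms.** Algorithm 1 keeps weights on pairs of classes, and each round solves a fixed-point problem. Step 2 reweights the pairs so that this problem has dimension $O(K^\beta)$.

## VI. Theoretical analysis

Auxiliary symbols are local to each subsection.

### A. Lossless boosting and the majority vote

**Theorem 2.** *For every $L$-stable $(p,\varepsilon)$-weak learner with $p>0$, some $w^*$ satisfies $U(h_{w^*})\le\varepsilon$. A weight vector with $U(h_w)\le\varepsilon+\alpha$ can be found in $(e(2L/\alpha+2))^K$ calls.*

*Proof.* Map $w$ to the Euclidean projection of $w+(R_k(w))_k$ onto $\Delta_K$. By Brouwer's theorem this map has a fixed point $w^*$, and then
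$$\sum_kR_k(w^*)(v_k-w^*_k)\le0\quad\text{for all }v\in\Delta_K.$$
Hence every class in the support of $w^*$ has the largest error. At least one of these classes has error at most $\varepsilon$, because $p>0$.

Call the learner at every point of $\Delta_K$ with denominator $N=\lceil2KL/\alpha\rceil$. There are at most $\binom{N+K}K\le(e(2L/\alpha+2))^K$ such points. One is within $\ell_1$ distance $K/N$ of $w^*$, so it has $G(w)=[K]$. ∎

The following is the guarantee that the voting scheme of [1] does provide. It needs no stability and also holds for $\alpha=0$.

**Proposition 3.** *For a $(1/2+\gamma,\varepsilon)$-weak learner with $\gamma>0$, Hedge over the classes followed by a majority vote achieves $U\le(1+1/\gamma)(\varepsilon+\alpha)$ in $T=\lceil2\gamma^{-2}\ln K\rceil$ calls.*

*Proof.* Use the losses $I(k\in G(w_t))$. By the regret bound, class $k$ belongs to $G(w_t)$ in $sT$ rounds, where $s\ge(1+\gamma)/2$. The vote errs on an instance of class $k$ only if at least $(s-1/2)T$ of those hypotheses err. Markov's inequality bounds this probability by
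$$\frac{s(\varepsilon+\alpha)}{s-1/2}\le(1+1/\gamma)(\varepsilon+\alpha).\qquad∎$$

### B. Guarantee for Algorithm 1

**Theorem 4.** *Let $p,\beta\in(0,1)$ and $4K>e^A$. For an $L$-stable $(p,\varepsilon)$-weak learner, Algorithm 1 satisfies*
$$U(\bar h)\le2^{11}p^{-4}(2/p)^{(8/\beta)\ln(2/\beta)}\,(\varepsilon+\alpha).$$
*It makes at most $T\,(1+256L/(\alpha p^2))^{\lambda^{-4}(4K)^\beta+1}$ calls.*

We first analyze the aggregation rule, then the search in Step 4, and then the dimension of $V$.

**Lemma 1.** *Suppose $R_k(h_t)\le\varepsilon'$ whenever $a_{t,k}>0$. If $\sum_ta_{t,k}\le b$ and $\sum_t\min(a_{t,j},a_{t,k})\ge b'>0$ for all $j,k$, then (1) has worst-class error at most $2b\varepsilon'/b'$.*

*Proof.* Let $S_k(x)$ be the sum in (1). For $j\ne k$, each $h_t(x)$ differs from at least one of $j,k$, so $S_j(x)+S_k(x)\ge b'$. An error on class $k$ therefore implies $S_k(x)\ge b'/2$. Since $\mathbb E_{D_k}S_k\le b\varepsilon'$, Markov's inequality gives the bound. ∎

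**Lemma 2.** *Consider a finite probability space in which each point is assigned a class. Let $W$ be a $d$-dimensional subspace of its $L^2$ space that contains the constants, and let $\eta>0$. With $(1+16L/(\alpha\eta))^d$ calls, one can find $w$ and a $[0,1]$-valued function $z$, supported on points whose class is in $G(w)$, such that $\|\Pi_Wz-p\|_2\le\eta$.*

*Proof.* Let $\mathcal B$ be the unit ball of $W$. For $u\in\mathcal B$, reweight the space proportionally to $u_++\eta$, and let $w(u)$ be the resulting distribution of the class. Then $\|w(u)-w(u')\|_1\le2\|u-u'\|_2/\eta$.

At a point of class $k$, let $\chi_u=\operatorname{cl}\big(1-4(R_k(w(u))-\varepsilon)/\alpha\big)$. Define
$$\phi(u,u')=\mathbb E[u'_+\chi_u]-p\,\mathbb Eu'.$$
This function is continuous, and convex in $u'$. Weak learnability gives $\mathbb E[(u_++\eta)\chi_u]\ge p\,\mathbb E[u_++\eta]$, so $\phi(u,u)\ge-\eta$.

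Ky Fan's inequality yields $u^*$ with $\phi(u^*,u')\ge-\eta$ for all $u'\in\mathcal B$. By the minimax theorem,
$$\min_{0\le z\le\chi_{u^*}}\|\Pi_Wz-p\|_2=\max_{u'\in\mathcal B}\ \min_{0\le z\le\chi_{u^*}}\mathbb E[u'(p-z)]=\max_{u'\in\mathcal B}\big(-\phi(u^*,u')\big)\le\eta.$$

Call the learner at $w(u)$ for every $u$ in an $\alpha\eta/(8L)$-net of $\mathcal B$. Such a net exists with the stated size. At a net point close to $u^*$, the errors differ from those at $u^*$ by at most $\alpha/4$. Its set $G$ thus contains every class on which $\chi_{u^*}>0$. It suffices to test at each net point whether a suitable $z$ exists. ∎

To obtain (2), apply Lemma 2 with $\eta=p^2/16$ to two copies of $[K]$, carrying the measures $\nu_1/2$ and $\nu_2/2$. Take $W$ to be the functions that lie in $V$ on the first copy and are constant on the second. This space contains the constants because $MM^*1=1$.

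**Lemma 3.** *In every round, $\dim V\le\lambda^{-4}(4K)^\beta$.*

*Proof.* Let $B^*=B(f,g)$ be the maximum in Step 2, and let $q'=2/(1-\zeta)$ be the conjugate exponent of $q$. The equality case of Hölder's inequality gives $\sum_k\omega_{jk}g_k=B^*\nu_jf_j^{q-1}$. Hence $\nu_1=f^q\nu$, and similarly $\nu_2=g^q\nu$. By maximality,
$$|\langle\varphi,M\psi\rangle_{\nu_1}|\le\frac{B(f|\varphi|,g|\psi|)}{B^*}\le\|\varphi\|_{L^q(\nu_1)}\|\psi\|_{L^q(\nu_2)}.$$
So $M$ and $M^*$ are contractions from $L^q$ to $L^{q'}$.

For $s\ge q$, Jensen's inequality gives $|M\psi|^{s/q}\le M|\psi|^{s/q}$, and likewise for $M^*$. Both operators are therefore contractions from $L^s$ to $L^{sq'/q}$. Note that $q'/q\ge e^{2\zeta}$.

Put $m=\lceil\ln(2/\beta)/(4\zeta)\rceil$. Then $(MM^*)^m$ is a contraction from $L^2$ to $L^{4/\beta}$. Its inverse on $V$ has $L^2$ norm at most $\lambda^{-2m}$, so
$$\|\varphi\|_{4/\beta}\le\lambda^{-2m}\|\varphi\|_2\qquad(\varphi\in V).$$

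Let $(\varphi_i)$ be an orthonormal basis of $V$, and put $\kappa_k=\sum_i\varphi_i(k)^2$ for $k$ in the support of $\nu_1$. Applying the last inequality to $\sum_i\varphi_i(k)\varphi_i$ gives $\nu_1(k)^{\beta/4}\kappa_k\le\lambda^{-2m}\sqrt{\kappa_k}$. Thus
$$\dim V=\sum_k\nu_1(k)\kappa_k\le\lambda^{-4m}\sum_k\nu_1(k)^{1-\beta/2}\le\lambda^{-4m}K^{\beta/2}.$$
The choice of $A$ gives $\lambda^{-4m}\le\lambda^{-4}(4K)^{\beta/2}$. ∎

*Proof of Theorem 4.* The number of calls follows from Lemmas 2 and 3.

Fix a round and write $x=p+(\Pi_Vx-p)+x^\perp$. Since $\|M^*x^\perp\|_2\le\lambda$, condition (2) gives
$$\langle x,My\rangle_{\nu_1}\ge p(p-p^2/8)-p^2/8-\lambda\ge p^2/2.$$
Let $b_k=\max(f_kx_k,g_ky_k)$. As $B^*\ge B(1,1)=1$, we obtain
$$\sum_{j,k}\omega_{jk}b_jb_k\ge B^*\langle x,My\rangle_{\nu_1}\ge p^2/2.\tag{3}$$

Every class has $\nu$-mass at least $1/(4K)$, so $f_k\le(4K)^{1/q}$. It follows that $\mathbb E_\nu f^2\le(4K)^{(2-q)/q}=e^A$. The same holds for $g$, and hence $\mathbb E_\nu b^2\le2e^A$. By the definition of $\nu$,
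$$\sum_k\pi_ka_{t,k}\le1,\qquad a_{t,k}\le K,\qquad\sum_{j,k}\omega_{jk}\max(b_j^2,b_k^2)\le8e^A.$$
Apply Cauchy–Schwarz to (3), using $b_jb_k=\min(b_j,b_k)\max(b_j,b_k)$. This yields
$$\sum_{j,k}\omega_{jk}\min(a_{t,j},a_{t,k})\ge\frac{p^4/4}{(8e^A)^2}=\mu.$$

Both copies of Hedge have regret at most $\mu T/2$. Every pair therefore has common weight at least $\mu T/2$, and every class has total weight at most $2T$. Lemma 1 gives $U(\bar h)\le8(\varepsilon+\alpha)/\mu$, which is the stated bound. ∎

### C. A Lipschitz map that appears to round

For the lower bounds, we need a continuous learner whose good weight vectors are hard to find. The main tool is a Lipschitz map that rounds almost every coordinate to an integer on all inputs that a bounded search is likely to reach. In this subsection, Lipschitz constants refer to the sup norm.

For $x\in\mathbb R^d$ with $8\mid d$, let $[x]$ be the sup norm after deleting the $d/4$ coordinates of largest absolute value. Define $[x]'$ in the same way, deleting $d/2$ coordinates. Both functions are 1-Lipschitz, and $[x+y]'\le[x]+[y]$.

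**Lemma 4.** *There are absolute constants $d_0$ and $\tau_0\in(0,1/8]$ with the following property. Let $d\ge d_0$, $8\mid d$, and $0<\tau\le\tau_0$. There is a random $\tau^{-2}$-Lipschitz map $g:[0,1]^d\to[1/4,3/4]^d$ such that any algorithm with at most $\tau^{-d/30}$ queries has probability at most $2\tau^{d/10}$ of querying a point with $[u-g(u)]\le\tau$.*

*Proof.* **A random curve.** Let $m=\lfloor\tau^{-d/20}\rfloor$, and draw $z_0,\dots,z_m$ independently and uniformly from $[1/4,3/4]^d$. Let $\Gamma$ be piecewise linear with $\Gamma(i)=z_i$, and constant before $0$ and after $m$. For every fixed $v$,
$$\Pr\big([z_i-v]'\le a\big)\le2^d(4a)^{d/2}=(16a)^{d/2}.\tag{4}$$

Call the curve *generic* if every linear combination of at most five distinct vertices satisfies
$$\Big[\sum c_iz_i\Big]'\ge100\tau\max_i|c_i|.$$
To bound the probability of a violation, normalize its largest coefficient to 1 and round the others to multiples of $\tau$. By (4), this probability is at most $(m+1)^5(3/\tau)^4(1664\tau)^{d/2}\le\tau^{d/10}$. For a nongeneric curve, let $g$ be constant.

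Now assume genericity. If $s,s'\in[0,m]$ and $|s-s'|\ge1/2$, then $\Gamma(s)-\Gamma(s')$ has a coefficient of absolute value at least $1/4$. Hence
$$[\Gamma(s)-\Gamma(s')]'\ge25\tau.\tag{5}$$

**The map.** Define
$$\rho(u)=\min_{s\in[0,m]}[u-\Gamma(s)],\qquad J(u)=\{s\in[0,m]:[u-\Gamma(s)]\le5\tau\}.$$
By (5), $J(u)$ has diameter less than $1/2$. When $\rho(u)\le4\tau$, let $t(u)$ be the mean of $s\in[0,m]$ under the weight $(5\tau-[u-\Gamma(s)])_+$. The total weight is at least $\tau^2/2$.

If two such points satisfy $\|u-u'\|_\infty\le\tau$, then $J(u)\cup J(u')$ also has diameter less than $1/2$. Consequently $|t(u)-t(u')|\le\|u-u'\|_\infty/(2\tau^2)$. Writing $t=t(u)$ and $\rho=\rho(u)$, set
$$g(u)=\begin{cases}\Gamma(t+1),&\rho\le\tau,\\ \Gamma\big(t+1-5(\rho/\tau-1)\big),&\tau\le\rho\le2\tau,\\ (3-\rho/\tau)\,\Gamma(t-4)+(\rho/\tau-2)\,z_0,&2\tau\le\rho\le3\tau,\\ z_0,&\rho\ge3\tau.\end{cases}$$
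Its Lipschitz constant is at most $1/(4\tau^2)+5/(2\tau)\le\tau^{-2}$.

**Solutions lie at the end of the curve.** Suppose $[u-g(u)]\le\tau$. If $g(u)$ is on the curve, then $\rho\le\tau$, so $\min(t+1,m)\in J(u)$. Every element of $J(u)$ is within $1/2$ of $t$, and therefore $m\in J(u)$.

If $g(u)$ is off the curve, the third case applies and $t>4$. Take $s\in J(u)$. Then $\Gamma(s)$ and $g(u)$ are convex combinations of disjoint sets of at most two and three vertices, respectively. Genericity gives $[\Gamma(s)-g(u)]'\ge50\tau$. The triangle inequality above bounds the same quantity by $6\tau$, a contradiction.

**The end is hard to reach.** Fix the algorithm's coins. Simulate it by answering its $i$-th query $u_i$ using only the curve on $[0,4i]$. In this simulation $u_i$ is independent of $z_{4i-3},\dots,z_m$.

Every $\Gamma(s)$ has a coefficient of at least $1/2$. Discretize $s$ with spacing at most $\tau$ and apply (4). The probability that $J(u_i)$ meets $[4i-3,m]$ for some $i$ is at most
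$$m\cdot(2m/\tau)(192\tau)^{d/2}\le\tau^{d/10}.$$
If this does not happen and the curve is generic, every simulated answer is correct and no query has $m\in J(u_i)$. ∎

**Lemma 5 (Lipschitz rounding).** *There is an absolute constant $c>0$ with the following property. Let $K$ be large, let $r$ be an integer with $\ln K\le r<K$, and put $\ell=\ln(eK/r)$. For every $\Lambda\ge e^{\ell^2/c}$ there is a random $\Lambda$-Lipschitz map $\Phi:\mathbb R^K\to\mathbb R^K$ such that:*

1. *$\|\Phi(y)-y\|_\infty\le1$ for all $y$.*
2. *Any algorithm with at most $\Lambda^{cr/\ell^2}$ queries has probability at most $1/10$ of querying a point $y$ for which $\Phi(y)$ has more than $r$ noninteger coordinates.*

*Proof.* Call a noninteger coordinate *free*. Let $\tau=\Lambda^{-1/(5000\ell^2)}$, which is at most $\tau_0$ if $c$ is small enough.

**One stage.** Take a map $g$ from Lemma 4 and an assignment $b:[K]\to[d]$ of coordinates to buckets. Let $\psi$ be 1-periodic with $\psi(a)=\min(a,7(1-a))$ on $[0,1]$. Define
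$$u_i=\max_{k:\,b(k)=i}\psi(y_k),\qquad y'_k=\lfloor y_k\rfloor+\operatorname{cl}\Big(\frac12+\frac{\{y_k\}-g_{b(k)}(u)}{2\tau}\Big),$$
where $\{\cdot\}$ is the fractional part and an empty maximum is zero.

The map $y\mapsto y'$ is continuous, fixes integer coordinates, and keeps each coordinate in $[\lfloor y_k\rfloor,\lceil y_k\rceil]$. Its Lipschitz constant is at most $(1+7\tau^{-2})/(2\tau)\le\tau^{-4}$.

A coordinate stays free only if $|\{y_k\}-g_{b(k)}(u)|<\tau$, and in that case $\psi(y_k)=\{y_k\}$. Hence:

> $(*)$ If bucket $i$ has a free coordinate and all its free coordinates stay free, then $|u_i-g_i(u)|<\tau$.

**One phase.** For $r\le f<K$, a phase is designed to reduce the number of free coordinates from at most $2f$ to at most $f$. It has $S=\lceil600\ell\rceil$ stages. They share one map $g$, of dimension $d=8\lfloor f/128\rfloor\in[f/32,f/16]$.

Under a uniformly random assignment, a fixed set of $f$ coordinates misses more than $d/8$ buckets with probability at most $2^d(7/8)^f\le e^{-f/16}$. Moreover,
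$$\binom Kf2^Se^{-fS/32}\le e^{f\ell+S-fS/32}<1.$$
We can therefore fix $S$ assignments such that every set of size $f$ meets at least $7d/8$ buckets in at least half of the stages.

Suppose the phase starts with at most $2f$ free coordinates and ends with more than $f$. Choose $f$ of the survivors. They meet at least $7d/8$ buckets in at least 300 stages. Fewer than $8f/d\le256$ stages turn more than $d/8$ coordinates into integers. So in some stage $(*)$ applies to at least $3d/4$ buckets, and that stage evaluates $g$ at a point with $[u-g(u)]\le\tau$.

**Composition.** Let $\Phi$ be the composition of the phases for $f=2^jr<K$, with $j$ decreasing to $0$ and with independent maps $g$. There are at most $2\ell$ phases, so its Lipschitz constant is at most $\tau^{-8\ell S}\le\Lambda$. Property 1 holds because no coordinate leaves its unit interval.

For small $c$ and large $K$, both $S$ and the number of queries to $\Phi$ are at most $\tau^{-r/2000}$. Each $g$ is then evaluated at most $\tau^{-r/1000}\le\tau^{-d/30}$ times. By Lemma 4, the probability that any phase fails on any query is at most $\sum_{j\ge0}2\tau^{2^jr/320}\le1/10$. ∎

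### D. From score maps to hard learning tasks

Let $P$ be a symmetric stochastic $K\times K$ matrix with zero diagonal. It will specify which classes can be confused. For a score vector $\sigma\in\mathbb R^K$, define
$$e_k(\sigma)=\sum_jP_{kj}\operatorname{cl}(1/2+\sigma_j-\sigma_k).$$

**Lemma 6.** *Fix $p'>p$ and $\vartheta>0$ with $2\vartheta C<1$, and let $0<C\varepsilon<1/2$. Let $\sigma:\Delta_K\to\mathbb R^K$ be a random map that is $\Lambda'$-Lipschitz from $\ell_1$ to $\ell_\infty$. Call $w$ regular if*
$$w(\{k:e_k(\sigma(w))\le\vartheta\})\ge p'.$$
*Suppose every algorithm with at most $Q$ queries to $\sigma$ queries an irregular point with probability at most $1/3$. Then $Q(K,L,C)>Q$ whenever $L\ge c_1(\Lambda'+1)$, where $c_1$ depends only on $p,p',\vartheta,\varepsilon,C$.*

*Proof.* Choose $E$ with $C\varepsilon<E<\min(1/2,\varepsilon/(2\vartheta))$, and let $\vartheta'=\varepsilon/(2E)>\vartheta$.

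**The task.** Each class has one easy instance, which identifies it. The hard instances are $(\{j,k\},i,b,\xi)$ with $j\ne k$, $i\in[N]$, $b\in\{0,1\}$, and $\xi\in[0,1)^2$. For each $(\{j,k\},i)$, an independent hidden fair bit decides which value of $b$ has label $j$ and which has label $k$.

With probability $1-2E$, the distribution $D_k$ gives its easy instance. Otherwise it draws $j$ from row $k$ of $P$, draws $i$ and $\xi$ uniformly, and takes the value of $b$ with label $k$.

**The learner.** Define
$$m(w)=\sum_kw_k\operatorname{cl}\Big(\frac{\vartheta'-e_k(\sigma(w))}{\vartheta'-\vartheta}\Big),\qquad\nu(w)=\operatorname{cl}\Big(\frac{p'-m(w)}{p'-p}\Big).\tag{6}$$
The classifier $h_w$ is correct on easy instances, and on hard instances with $\xi_1<\nu(w)$. On the remaining instances for the pair $\{j,k\}$, it uses $\xi_2$ to predict $k$ with probability $\operatorname{cl}(1/2+\sigma_k(w)-\sigma_j(w))$, and $j$ otherwise. Thus
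$$R_k(w)=2E\,(1-\nu(w))\,e_k(\sigma(w)).$$

This learner is $O(\Lambda'+1)$-stable. If $\nu(w)=1$, all its errors vanish. Otherwise $m(w)>p$, so classes of weight more than $p$ have $e_k<\vartheta'$ and hence $R_k\le\varepsilon$. The learner is therefore $(p,\varepsilon)$-weak.

**The booster.** At a regular point $\nu(w)=0$, and the response does not depend on the hidden bits. Simulate the booster with $\nu$ replaced by zero. The simulation agrees with the real run with probability at least $2/3$.

In the simulation, the booster learns at most one bit per labeled example. Condition on its view and output. For each $(\{j,k\},i)$, let $Y\in[0,2]$ be the sum of the output's error probabilities at $b=0$ and $b=1$. For unseen bits, these variables are independent with means at least 1.

The average class-wise error is at least the sum of these variables with weights $2EP_{jk}/(KN)$, and these weights total $E$. By Chebyshev's inequality, the average error exceeds $C\varepsilon$ with probability tending to 1 as $N\to\infty$. The real success probability is thus at most $1/3+o(1)$. Some fixed task and learner therefore defeat the booster. ∎

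### E. Exponential lower bound

**Theorem 5.** *Fix $p\in(0,1)$, $1<C<1/p$, and $0<\varepsilon<1/(2C)$. For large $K$ and $L\ge K^5$, we have $Q(K,L,C)\ge L^{\Omega(K)}$.*

*Proof.* Let $P_{jk}=1/(K-1)$ for $j\ne k$. Choose $\eta>0$ with $p+6\eta<1/C$. Take $\Phi$ from Lemma 5 with $r=\lfloor\eta K\rfloor$ and $\Lambda=\sqrt L$. Here $\ell=O(1)$, so that lemma allows $L^{\Omega(K)}$ queries.

Put $b=\lceil(1-p-6\eta)K\rceil$, and define
$$v_k=\Phi_k(Kw/\eta)+k/K,\qquad\sigma_k(w)=\operatorname{cl}\big(K(v_k-v_{(b)})\big),$$
where $v_{(b)}$ is the $b$-th smallest entry of $v$. The map $\sigma$ has Lipschitz constant at most $2K^2\Lambda/\eta=o(L)$.

At least $b$ classes have score 0. Every class with score 1 therefore satisfies
$$e_k\le\frac{K-1-b}{2(K-1)}\le\frac{p+6\eta}2=:\vartheta.$$

Suppose $\Phi(Kw/\eta)$ has at most $r$ noninteger coordinates, and let $B=\{k:\sigma_k<1\}$. The values $v_k$ at integer coordinates are separated by at least $1/K$. Hence $|B|\le b+r\le(1-p-4\eta)K$.

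The set $B$ consists of the smallest entries of $v$. Their mean is at most the overall mean, which is at most $1/\eta+2$. Since $Kw_k/\eta\le v_k+1$,
$$w(B)\le\frac{|B|}K(1+3\eta)\le1-p-\eta.$$
So $w$ is regular with $p'=p+\eta$, and Lemma 6 applies. ∎

The same construction separates ensembles from tuning the class weights of a single model.

**Corollary 6.** *Fix $p\in(1/2,1)$. There is $c'>0$ such that the following holds for large $K$ and $L\ge K^5$. For every algorithm with at most $L^{c'K}$ calls, there are a task and an $L$-stable $(p,0)$-weak learner on which, with probability at least $9/10$, every returned hypothesis has worst-class error 1. Yet for every $(p,0)$-weak learner, a majority vote attains worst-class error 0 in $O(\ln K)$ calls.*

*Proof.* Use $\sigma$ and $p'$ from the preceding proof, with any $\eta<(1-p)/6$. Let $m(w)=\sum_kw_k\operatorname{cl}(2\sigma_k(w)-1)$, and define $\nu$ from $m$ as in (6). Let $D_k$ be uniform on $\{k\}\times[0,1]$, and let $h_w$ err there on an interval of length $(1-\nu(w))\operatorname{cl}(1-2\sigma_k(w))$.

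As in Lemma 6, this learner is $L$-stable and $(p,0)$-weak. Whenever $\Phi$ leaves at most $r$ noninteger coordinates, we have $\nu=0$ and some $\sigma_k=0$, so $U(h_w)=1$. Lemma 5 and averaging over $\Phi$ give the first claim. Proposition 3 with $\alpha=0$ gives the second. ∎

### F. Intermediate lower bound

**Theorem 7.** *Fix $p\in(0,1)$, $C>1$, and $0<\varepsilon<1/(2C)$, with $C(p-1/2)<1/30$. Put*
$$\eta=\frac1{15C},\qquad\delta=\frac{1/2+\eta/2-p}{10},\qquad\lambda=\ln\frac1{\eta\delta},\qquad\kappa=\frac{\delta^2}{480\lambda^2}.$$
*For large $K$ and $L\ge K^{c_0\ln K}$, where $c_0$ is absolute, we have $Q(K,L,C)\ge\exp(K^{\kappa/60})$.*

*Proof.* The assumption gives $\delta>0$.

The quantity $Q$ is nondecreasing in $K$. Indeed, one can add classes that are always recognized and transfer their weights to class 1 before calling the learner. This preserves stability and weak learnability. It therefore suffices to prove the bound $\exp(K^{\kappa/50})$ for $K=2^{n+1}$.

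Identify the classes with pairs $(s,v)\in\{\pm1\}\times\{0,1\}^n$. Let $P$ reverse $s$ and flip each bit of $v$ independently with probability $q=10\lambda/n$. The scores will be $\sigma=\psi+\varphi$. The deterministic part $\psi\ge0$ protects classes of large weight, and the random part $\varphi\in[0,3]^K$ serves the others.

**Step 1: classes of large weight.** Let $H=e^{n/3}$ and $t_0=\lceil1/q\rceil$, and set
$$\psi(w)=H\sum_{t=0}^{t_0-1}\eta^{-t}P^tw.$$
The entries of $P^{t_0}$ are at most $((1+e^{-2})/2)^n\le e^{-n/2}$, and $\eta^{-t_0}\le e^{n/10}/\eta$. For large $n$, we thus have, coordinatewise,
$$P\psi\le\eta\psi+e^{-n/15}\le\eta(\psi+1).$$

If $w_k\ge10/H$, then $\psi_k\ge10$. A class $j$ contributes to $e_k(\sigma)$ only if $\psi_j>\psi_k-7/2$. Markov's inequality gives
$$w_k\ge10/H\quad\Longrightarrow\quad e_k(\sigma)\le\frac{\eta(\psi_k+1)}{\psi_k-7/2}\le2\eta.\tag{7}$$
For every $k$, the classes with $\psi_j>\psi_k+1/2$ likewise have mass at most $2\eta$ in row $k$ of $P$. Hence
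$$e_k(\sigma)\le e'_k+2\eta,\qquad\text{where }e'_k=\sum_jP_{kj}\operatorname{cl}(1+\varphi_j-\varphi_k).\tag{8}$$

**Step 2: random scores.** Let $F\in\mathbb R^K$ be a centered Gaussian vector with
$$\operatorname{Cov}(F_{(s,v)},F_{(s',v')})=ss'e^{-\kappa\,\mathrm{dist}(v,v')},$$
where $\mathrm{dist}$ is the Hamming distance. This matrix is a tensor product of positive semidefinite matrices. Let $F'$ be an independent standard Gaussian vector, and write $Z=(F,F')$. With $\bar G$ the standard Gaussian tail function, define
$$\chi_k=\operatorname{cl}\big(2-\bar G(F'_k)/\eta\big),\qquad\varphi_k(Z)=\operatorname{cl}(F_k/\delta)+2\chi_k.$$
Then $\Pr[\chi_k=1]=\eta$ and $\Pr[\chi_k>0]=2\eta$.

The event that $F_k\ge\delta$ or $\chi_k=1$ has probability at least $1/2+\eta/2-\delta$. On this event $e'_k\le X_k+Y_k$, where
$$X_k=\sum_jP_{kj}I(|F_j+F_k|>\delta),\qquad Y_k=\sum_jP_{kj}I(\chi_j>0).$$

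A step of $P$ flips more than $60\lambda$ bits with probability at most $2^{-60\lambda}$, by Chernoff's bound. For the other steps, $F_j+F_k$ has variance at most $120\kappa\lambda$. Therefore
$$\mathbb EX_k\le2^{-60\lambda}+2e^{-2\lambda}\le\eta\delta,$$
and $\Pr[X_k>\eta]\le\delta$.

The entries of $P$ are at most $e^{-10\lambda}$, so $Y_k$ has mean $2\eta$ and variance at most $2\eta e^{-10\lambda}$. Thus $\Pr[Y_k>3\eta]\le\delta$. Altogether,
$$\Pr[e'_k\le4\eta]\ge1/2+\eta/2-3\delta=p+7\delta.\tag{9}$$

**Step 3: concentration for fixed weights.** Let $A(w)=\{k:w_k\ge11/H\}$, and define
$$\Psi_w(Z)=w(A(w))+\sum_{k\notin A(w)}w_k\operatorname{cl}(5-e'_k/\eta).$$
By (9), $\mathbb E\Psi_w\ge p+7\delta$.

Let $w^-$ be $w$ with its entries in $A(w)$ set to zero, and put $m=w^-+Pw^-$. Then $\sum_km_k\le2$ and $m_k\le22/H$. Changing $Z$ by $(\Delta F,\Delta F')$ changes $\Psi_w$ by at most
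$$\frac1\eta\sum_km_k|\Delta\varphi_k|=O\bigg(\Big(\sum_km_k\big(\Delta F_k^2+\Delta F_k'^{\,2}\big)\Big)^{1/2}\bigg).\tag{10}$$

Regard $\Psi_w$ as a function of a standard Gaussian vector. Up to a constant, its squared Lipschitz constant is at most the larger of the spectral radii of $\operatorname{Cov}(F)\operatorname{diag}(m)$ and $\operatorname{diag}(m)$. We bound these by absolute row sums. A Hamming ball of radius $n/20$ has at most $e^{n/5}$ points, so the row sums are at most
$$2e^{-\kappa n/20}+44e^{n/5-n/3}=O(K^{-\kappa/20}).$$
Gaussian concentration now gives, uniformly in $w$,
$$\Pr[\Psi_w(Z)<p+6\delta]\le\exp(-\Omega(K^{\kappa/20})).\tag{11}$$

**Step 4: a Lipschitz choice of $Z$.** Take $\Phi$ from Lemma 5 with $r=\lceil K^{\kappa/50}\rceil$ and $\Lambda=e^{\ell^2/c}$. That lemma then allows $e^r$ queries.

For $y=\Phi(4Kw/\delta)$ and $z\in\mathbb Z^K$, let
$$\pi_z(w)=\Pr_{\xi}\big[\lfloor y_k+\xi\rfloor=z_k\text{ for all }k\big],$$
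where the single number $\xi$ is uniform in $[0,1)$. This distribution has three properties:

- Its support size is at most one more than the number of noninteger coordinates of $y$. In particular, $\|\pi(w)\|_2\ge(K+1)^{-1/2}$.
- Each $z$ in its support satisfies $\|z-4Kw/\delta\|_\infty\le2$.
- It is $2K$-Lipschitz in $y$, from $\ell_\infty$ to $\ell_1$.

Give each lattice point an independent copy $Z_z$ of $Z$, and define
$$Z(w)=\sum_z\frac{\pi_z(w)}{\|\pi(w)\|_2}Z_z,\qquad\sigma(w)=\psi(w)+\varphi(Z(w)).$$

Only $e^{O(K\ln K)}$ lattice points can occur. With probability $1-o(1)$, all entries of their Gaussian vectors are at most $K$ in absolute value. Call this event $\mathcal E$. On $\mathcal E$, the Lipschitz constant of $\sigma$ is $\Lambda K^{O(1)}=K^{O(\ln K)}$, with absolute constants in the exponents for large $K$. Outside $\mathcal E$, replace $\sigma$ by zero. This replacement changes the probabilities below by $o(1)$.

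**Step 5: adaptive queries.** Consider an algorithm with at most $e^r$ queries to the map $\sigma$ before this replacement. Fix its coins and $\Phi$. List the lattice points in the order in which they first appear in a support. There are at most $(K+1)e^r$ of them.

Their Gaussian vectors can be generated as an independent sequence $Z^1,Z^2,\dots$. The query $w^i$ at which the $i$-th point first appears depends only on $Z^1,\dots,Z^{i-1}$.

Fix an index set $J$ of size at most $r+1$, with smallest element $i$, and a unit vector $a\in\mathbb R^J$. Then $\sum_{j\in J}a_jZ^j$ is a copy of $Z$ independent of $w^i$. Apply (11) and take a union bound over $J$ and a $K^{-2}$-net of unit vectors. The total failure probability is at most
$$\big((K+1)e^r+1\big)^{r+1}(3K^2)^{r+1}\exp(-\Omega(K^{\kappa/20}))=o(1),$$
since $r^2=O(K^{\kappa/25})$. On $\mathcal E$, passing from a unit vector to the net changes the Gaussian sum by $o(1)$ in sup norm. By (10), it changes $\Psi$ by $o(1)$.

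By Lemma 5, all queried supports have size at most $r+1$ with probability at least $9/10$. So, with probability at least $9/10-o(1)$, every query $w$ shares a lattice point with some query $w'$ such that
$$\Psi_{w'}(Z(w))\ge p+5\delta.$$

Sharing a lattice point implies $\|w-w'\|_\infty\le\delta/K$. In particular, every $k\in A(w')$ has $w_k\ge10/H$. By (7) and (8), every class that contributes to $\Psi_{w'}(Z(w))$ has $e_k(\sigma(w))\le7\eta$. These classes have $w'$-weight at least $p+5\delta$, and hence $w$-weight at least $p+4\delta$.

All queries are thus regular for $p'=p+4\delta$ and $\vartheta=7\eta$. Since $2\vartheta C=14/15<1$, Lemma 6 gives $Q(K,L,C)>e^r$. ∎

### G. Proof of Theorem 1

Part (a) follows from Theorem 5 and from Theorem 2 with $\alpha=(C-1)\varepsilon$. Part (c) follows from Proposition 3 with a sufficiently small $\alpha$.

For the upper bound in (b), apply Theorem 4 with $\alpha=\varepsilon$ and with $p$ replaced by $\bar p=\min(p,1/2)$. Its error factor is
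$$2^{12}\bar p^{-4}(2/\bar p)^{(8/\beta)\ln(2/\beta)}.$$
Let $C_0$ be this value at $\beta=1/2$. For growing $C$, the factor is at most $C$ for some $\beta=O(\ln\ln C/\ln C)$.

The lower bound in (b) is Theorem 7 with $\beta_1=\kappa/60$. For fixed $p<1/2$, we have $\delta\ge(1/2-p)/10$, so $\kappa=\Omega(1/\ln^2C)$. ∎

## VII. Conclusion

A stable learner that is accurate on a positive weighted fraction of the classes, for every weighting, is accurate on all classes for some weighting. The cost of using this fact depends on the permitted loss in error. We exhibited ranges in which it is exponential, intermediate, and logarithmic in the number of classes.

These ranges do not cover every factor $C$. We have not located the transition between $1/p$ and $C_0$, or the one between $1/(30\gamma)$ and $1+1/\gamma$. The exponents $\beta_1$ and $\beta_2$ do not match, and we do not know whether Theorem 7 holds for $L$ polynomial in $K$. The constants in Algorithm 1 are too large for practical use. Finally, the lower bounds concern worst-case black-box learners. They show that an efficient, nearly lossless method must use more about its learner than stability and class-wise weak learnability.

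## References

[1] Y. Saito, S. Matsuo, S. Uchida, and D. Suehiro, "Bounding the worst-class error: A boosting approach," arXiv:2310.14890.

[2] A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao, "Collaborative PAC learning," NeurIPS, 2017.

[3] E. Diana, W. Gill, M. Kearns, K. Kenthapadi, and A. Roth, "Minimax group fairness: Algorithms and experiments," AIES, 2021.

[4] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, 1997.

[5] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen, "Of dice and games: A theory of generalized boosting," COLT, 2025.

[6] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen, "Generalized adaptive boosting and the geometry of mistakes," arXiv:2611.12696, 2026.

[7] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, 1989.

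[8] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," FOCS, 2016.

[9] H. Federer and W. H. Fleming, "Normal and integral currents," *Ann. of Math.*, 1960.

[10] A. Kolla, "Spectral algorithms for unique games," CCC, 2010.

[11] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," FOCS, 2010.

[12] B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," STOC, 2012.

[13] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[14] K. Fan, "A minimax inequality and applications," in *Inequalities III*. Academic Press, 1972.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
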